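\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\ucal}{\mathcal{U}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\er}{\widehat{\mathcal{R}}}
\newcommand{\rad}{\mathbf{Rad}}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\sw}{\mathsf{w}}
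\newcommand{\sg}{\mathsf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Information in a Heavy-Tailed Trajectory:\\ A Cameron--Martin Theorem for Random Sets\\ and Its Failure in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractal generalization bounds control the worst error along a training trajectory by two quantities: its dimension, and the information that it carries about the data when viewed as a random set. They were designed for dynamics driven by $\alpha$-stable noise, for which it has not been known whether this information is finite. We show that the answer depends on the ambient dimension $d$. First, for $d\le 3$ and $\alpha$ close to $2$, we prove a Cameron--Martin theorem for the trajectory. A drift makes the law of the path singular, yet the law of the set of visited points stays absolutely continuous. Second, for every $\alpha\in(1,2)$ and all large $d$, this set reveals the direction of the drift. For every smooth loss with diffuse gradients, the information term is then infinite under every prior. Finally, we show that in all dimensions the trajectory lies in a data-independent random set of dimension at most $\alpha$, which restores the fractal bound without any information term.
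\end{abstract}

\section{Introduction}

Let $\ell:\R^d\times\mathcal Z\to\R_+$ be a loss and let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ be a dataset. The population and empirical risks are $\risk(w):=\int\ell(w,z)\,d\mu_z(z)$ and $\er_S(w):=\frac1n\sum_i\ell(w,z_i)$. For a set of parameters $\wcal$, which may depend on $S$, the worst-case generalization error is
\[
G_S(\wcal):=\sup_{w\in\wcal}\big(\risk(w)-\er_S(w)\big).
\]
\citet{dvds} control this quantity by applying PAC-Bayesian theory to random sets. Let $\rho_S$ be the law of $\wcal$ given $S$, and let $\pi$ be a data-independent law on sets. Their bounds read, informally,
\begin{equation}\label{eq:informal}
G_S(\wcal)\lesssim\sqrt{\frac{\dim(\wcal)\log n+\KL(\rho_S\|\pi)}{n}}.
\end{equation}
The example at the origin of such bounds \citep{simsekli} is the trajectory of a heavy-tailed dynamics,
\begin{equation}\label{eq:sde}
dW_t=b(W_t)\,dt+\sigma\,dX_t,\quad W_0=w_0,\qquad \wcal:=\overline{\{W_t:0\le t\le T\}},
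\end{equation}
where $b=-\nabla\er_S$ and $X$ is an $\alpha$-stable process. For $1<\alpha<2\le d$ the set $\wcal$ has dimension $\alpha$, so \eqref{eq:informal} suggests that heavier tails help generalization. This reading requires the second term of \eqref{eq:informal} to be finite. We investigate whether it is.

\subsection{Motivation}

\subsubsection{Information terms in fractal bounds}
The divergence in \eqref{eq:informal} refines the total mutual information $I_\infty(\wcal,S)$ used by \citet{hodgkinson} and \citet{dds}, and such terms remain in use \citep{tuci26}. For Brownian noise, \citet{dvds} bound the divergence by Girsanov's theorem. They also list L\'evy-driven equations among the examples of their framework, but the condition $\rho_S\ll\pi$ is not verified there. Other work avoids the question. \citet{raj} and \citet{ds} study the heavy-tailed dynamics at a single time. \citet{tuci25} point out that the information terms might be infinite and replace them by a stability assumption. To our knowledge, the term has not been shown to be either finite or infinite for \eqref{eq:sde} with $1<\alpha<2$.

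\subsubsection{Changes of measure for jump processes}
For $\alpha<2$ there is no Girsanov theorem for the drift. Subtracting from $W$ the sum of its jumps leaves $w_0+\int_0^tb(W_s)\,ds$, so drifts that differ at $w_0$ give mutually singular path laws \citep[cf.][Theorem 33.1]{sato}. Quasi-invariance is known for shifts that jump together with the process \citep{deng}, which excludes ordinary drifts.

This does not decide the question, because \eqref{eq:informal} only involves the \emph{set} of visited points. This set does not record which pairs of points are joined by a jump, nor in which direction. The literature on ranges of processes with drift concerns dimensions and hitting probabilities \citep{peres,kern}. We know of no result there on the absolute continuity of stable ranges.

\subsection{Contributions and Overview of Main Results}

We show that both answers occur. Table~\ref{tab:main} summarizes the regimes.

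\begin{enumerate}
\item We prove a Cameron--Martin theorem for the trajectory (Theorem~\ref{thm:ac}). For $d\le3$ and $\alpha$ close enough to $2$, the law of $\wcal$ has a square-integrable density with respect to the law of the driftless trajectory. Forgetting the time parametrization thus turns mutually singular laws into absolutely continuous ones.

\item We prove that this fails in high dimension, for every $\alpha\in(1,2)$ (Theorem~\ref{thm:sing}). Two drifts that are not collinear at $w_0$ produce mutually singular random sets. Hence, under a mild condition on the data, \emph{no prior} gives a finite term in \eqref{eq:informal}, and $I_\infty(\wcal,S)=\infty$ (Corollary~\ref{cor:infinite}). Applied to the trajectory \eqref{eq:sde}, the bounds containing these terms are vacuous once the model has enough parameters. Singularity also occurs in every dimension $d\ge2$ when $\alpha<4/3$ (Proposition~\ref{prop:heavy}), so in dimensions $2$ and $3$ the answer changes with the tail index.

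\item We show how to repair the framework. In any dimension, one data-independent random set of dimension at most $\alpha$ contains, under a suitable coupling, the trajectory of every drift of a given size (Theorem~\ref{thm:envelope}). This gives the fractal bound with no information term and no stability assumption.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Regime & Laws of the path & Laws of the set $\wcal$ & Reference\\
\midrule
$\alpha=2$, any $d$ & equivalent & equivalent & Girsanov's theorem\\
$\alpha_0<\alpha<2$, $d\le3$ & singular & absolutely continuous & Theorem~\ref{thm:ac}\\
$1<\alpha<2$, $d\ge d_0(\alpha)$ & singular & singular & Theorem~\ref{thm:sing}\\
$1<\alpha<4/3$, $d\ge2$, constant $b$ & singular & singular & Proposition~\ref{prop:heavy}\\
\bottomrule
\end{tabular}
\caption{A drift with $b(w_0)\ne0$, compared with no drift.}
\label{tab:main}
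\end{table}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:ac}, \ref{sec:sing} and \ref{sec:env} present the three contributions and their consequences for generalization. Appendix~\ref{app:background} gathers technical tools and Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Throughout, $\alpha\in(1,2)$ and $\gamma:=1-1/\alpha$. The process $X$ is the isotropic stable process in $\R^d$, with $\E e^{i\ip{\xi}{X_t}}=e^{-t|\xi|^\alpha}$. We write $p_t$ for the density of $X_t$ and $\nu$ for its L\'evy measure. A \emph{drift} is a bounded Lipschitz map $b:\R^d\to\R^d$. We fix $T,\sigma>0$ and $w_0$, and denote by $\rho_b$ the law of the random closed set $\wcal$ in \eqref{eq:sde}. For $b=-\nabla\er_S$ we write $\rho_S$. The occupation measure is $\mu:=\int_0^T\delta_{W_t}\,dt$. The number of closed $\delta$-balls needed to cover a set $F$ is $N_\delta(F)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\alpha$.

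All statements about generalization use the following assumption.

\begin{assumption}\label{ass}
The loss is measurable with values in $[0,B]$. For every $z$, the function $\ell(\cdot,z)$ is $L$-Lipschitz and has an $M$-Lipschitz gradient.
\end{assumption}

\subsection{Background on PAC-Bayesian bounds for random sets}
Let $\rad_S(\wcal):=\frac1n\E_\epsilon\sup_{w\in\wcal}\sum_i\epsilon_i\ell(w,z_i)$, where the $\epsilon_i$ are independent uniform signs. The bound \eqref{eq:informal} comes from the next theorem, by covering $\wcal$.

\begin{theorem}[\citealp{dvds}]\label{thm:dvds}
Under Assumption~\ref{ass}, let $\pi$ be a data-independent law with $\rho_S\ll\pi$, and let $\lambda>0$. With probability at least $1-\zeta$ over $S$,
\[
\E_{\rho_S}G_S(\wcal)\le2\,\E_{\rho_S}\rad_S(\wcal)+\frac{\KL(\rho_S\|\pi)+\log(1/\zeta)}{\lambda}+\frac{9\lambda B^2}{8n}.
\]
\end{theorem}

\section{A Cameron--Martin Theorem for the Trajectory}\label{sec:ac}

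\begin{theorem}[Absolute continuity in low dimension]\label{thm:ac}
There is $\alpha_0<2$ such that the following holds for $d\le3$ and $\alpha\in(\alpha_0,2)$. If $b$ is bounded by $L$ and $M$-Lipschitz, then $\rho_b\ll\rho_0$ and
\[
\KL(\rho_b\|\rho_0)\le\log\int\Big(\frac{d\rho_b}{d\rho_0}\Big)^2d\rho_0\le \mathrm I:=C\Big(1+T(L/\sigma)^{\frac{\alpha}{\alpha-1}}+TM\Big).
\]
The same holds for the law of the triple $(\wcal,\mu,W_T)$.
\end{theorem}

In this regime, Theorem~\ref{thm:dvds} with $\pi=\rho_0$ gives, with probability at least $1-\zeta$,
\[
\E_{\rho_S}G_S(\wcal)\le2\,\E_{\rho_S}\rad_S(\wcal)+3B\sqrt{\frac{\mathrm I+\log(1/\zeta)}{2n}}.
\]

\subsection{The Fisher information of a trace}

\begin{definition}[Trace]
The trace $\tr_I$ of a path $x$ on $I=[s,t]$ consists of the closed range of $(x_u-x_s)_{u\in I}$, its occupation measure, and the displacement $x_t-x_s$. We metrize traces by adding the Hausdorff, bounded-Lipschitz and Euclidean distances. We write $\gcal_I$ for the $\sigma$-algebra generated by $\tr_I(X)$, and $\Pi_I:=\E[\,\cdot\,|\gcal_I]$.
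\end{definition}

When $I$ is cut into subintervals, their traces are independent and together determine $\tr_I(X)$.

A drift can be imitated by tilting the jumps of one small size. For $m>0$ and $r=m^{-1/\alpha}$, let $h_m(y):=c\,r^{\alpha-2}\,y\,\one\{r<|y|\le2r\}$, where $c$ is chosen so that $\int y\,h_m(y)^\top\nu(dy)$ is the identity matrix. The score of this tilt and its visible part are
\[
H_I:=\sum_{t\in I}h_m(\Delta X_t),\qquad U_I:=\Pi_IH_I,\qquad a(m):=\|U_{[0,1]}\|_2 .
\]
The norm $\|H_{[0,1]}\|_2=c\,m^{1/2-\gamma}$ diverges as $m\to\infty$, which reflects the singularity of the path laws. The main step towards Theorem~\ref{thm:ac} is that the visible part stays bounded.

\begin{proposition}\label{prop:fisher}
There is $\alpha_0\in[7/4,2)$ such that $\sup_ma(m)<\infty$ whenever $d\le3$ and $\alpha\in(\alpha_0,2)$.
\end{proposition}

The reason is that the path makes loops at every scale when $d<2\alpha$. Running a loop backwards preserves the trace and changes the sign of its score. This symmetry is familiar from the theory of loop soups \citep{werner}. Merging $K$ consecutive traces into one therefore destroys a fixed fraction of the score. Passing to the next scale amplifies the score only by $K^{1/2-\gamma}$, which tends to $1$ as $\alpha\to2$.

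\section{Singularity of the Trajectory Laws}\label{sec:sing}

\subsection{High dimension}

\begin{theorem}[Singularity in high dimension]\label{thm:sing}
For every $\alpha\in(1,2)$ there is $d_0(\alpha)$ such that the following holds for $d\ge d_0(\alpha)$. If $b$ and $b'$ are drifts and $b(w_0)$ is not a multiple of $b'(w_0)$, then $\rho_b$ and $\rho_{b'}$ are mutually singular.
\end{theorem}

The threshold does not depend on the drifts, on $T$ or on $\sigma$. The proof guesses the direction of time on small pieces of $\wcal$, by passing an orientation from each scale to the next. Errors occur at a positive rate per scale, so the guess on a very small piece is barely better than a coin flip. We show that its advantage decays slowly enough for a vote over all pieces to detect the drift. This is the mechanism of the Kesten--Stigum bound for broadcasting on trees \citep[see][]{evans}. Here the tree is not given and the errors are dependent.

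\subsection{Very heavy tails}
When $\alpha$ is small, the drift can be detected without any orientation.

\begin{proposition}\label{prop:heavy}
Let $d\ge2$ and $1<\alpha<4/3$. Constant drifts $v\ne\pm v'$ give mutually singular laws $\rho_v$ and $\rho_{v'}$.
\end{proposition}

\subsection{Consequences for the information-theoretic terms}

\begin{corollary}\label{cor:infinite}
Let $d\ge d_0(\alpha)$ and suppose that Assumption~\ref{ass} holds. Suppose that the law of $\nabla\ell(w_0,z)$ gives mass zero to every affine line. Then, for every $n$ and every prior $\pi$, the posterior $\rho_S$ is singular with respect to $\pi$ for almost every $S$. In particular $\KL(\rho_S\|\pi)=\infty$, and both the mutual information and the total mutual information between $\wcal$ and $S$ are infinite.
\end{corollary}

\begin{proof}
Let $S'$ be an independent copy of $S$. Conditioning on $S'$ and $z_2,\dots,z_n$ shows that $\nabla\er_S(w_0)$ is almost surely not a multiple of $\nabla\er_{S'}(w_0)$. Hence $\rho_S\perp\rho_{S'}$ almost surely. Let $f_S$ be a jointly measurable density of the absolutely continuous part of $\rho_S$ with respect to $\pi$. Then $\int(\E_Sf_S)^2d\pi=\E_{S,S'}\int f_Sf_{S'}\,d\pi=0$, so $f_S=0$ for almost every $S$. For the last claim, take $\pi=\E_S\rho_S$.
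\end{proof}

\begin{remark}
The corollary concerns the exact continuous-time trajectory. It does not cover finitely many iterates, or a cover of $\wcal$ at a fixed resolution.
\end{remark}

\section{A Fractal Bound without Information Term}\label{sec:env}

Since $G_S$ is monotone under inclusion, a bound may be applied to any random set containing the trajectory. Such an enlargement can remove all the information at no cost in dimension.

\begin{theorem}[A data-independent envelope]\label{thm:envelope}
Let $d\ge1$, $\alpha\in(1,2)$ and $L>0$. There is a random compact set $\kcal$ such that
\[
\E N_\delta(\kcal)\le C\big(1+T(\sigma/\delta)^\alpha\big)\exp\big(CLT^\gamma/\sigma\big)\quad\text{for all }\delta>0,
\]
and such that, for every drift $b$ bounded by $L$, some coupling of $\kcal$ and $\wcal\sim\rho_b$ satisfies $\wcal\subseteq\kcal$.
\end{theorem}

The construction uses rejection sampling with shared proposals \citep{harsha} at every dyadic scale. It is close in spirit to the probabilistic representations of \citet{beimel}.

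\begin{corollary}\label{cor:fractal}
Under Assumption~\ref{ass}, with probability at least $1-\zeta$ over $S$ and $\wcal\sim\rho_S$,
\[
G_S(\wcal)\le\frac{2L\sigma}{\sqrt n}+B\sqrt{\frac{\log(1+Tn^{\alpha/2})+C(1+LT^\gamma/\sigma)+2\log(2/\zeta)}{2n}}.
\]
\end{corollary}

\begin{proof}
For each $S$, the variable $G_S(\wcal)$ is stochastically dominated by $G_S(\kcal)$, with $\kcal$ independent of $S$. Take $\delta=\sigma/\sqrt n$ and bound $N_\delta(\kcal)$ by Markov's inequality. Then apply Hoeffding's inequality and a union bound to the centers of a cover.
\end{proof}

The leading term in $n$ is $\frac B2\sqrt{\alpha\log(n)/n}$ in every dimension. The constant $C$ does depend on $d$.

\section*{Conclusion}
We determined, in low and in high dimension, whether a heavy-tailed trajectory carries finite information about the data. For $d\le3$ and $\alpha$ near $2$, loops hide the direction of time and the information is finite. In high dimension enough of this direction survives to reveal the drift, and PAC-Bayesian bounds on random sets cannot be applied to the trajectory itself. They can be applied to a larger set of the same dimension.

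\medskip\noindent\textbf{Future work.} We do not obtain the whole phase diagram. The constant $\alpha_0$ is not explicit, and our $d_0(\alpha)$ grows quickly as $\alpha\to2$. We expect singularity for all $\alpha$ beyond a fixed dimension, with $d=4$ critical near $\alpha=2$, but we have no proof. It also remains open whether the laws in Theorem~\ref{thm:ac} are equivalent.

\appendix
\bigskip\noindent Appendix~\ref{app:background} recalls standard facts and proves two lemmas. Appendix~\ref{app:proofs} proves the main results. By translating and rescaling space, we take $w_0=0$ and $\sigma=1$.

\section{Additional Technical Background}\label{app:background}

\subsection{Probability theory background}
We use the following classical facts.
\begin{itemize}
\item We have $p_t\le Ct^{-d/\alpha}$ and $\prob(\sup_{s\le t}|X_s|>x)\le Ctx^{-\alpha}$. Moreover $|\nabla p_t|\le Ct^{-1/\alpha}p_t$ \citep{bogdan}.
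\item The reversed process $(X_{(t-u)-}-X_t)_{u\le t}$ has the law of $X$ \citep[Lemma II.2]{bertoin}. Also, $X_t=\mathsf B_{A_t}$ for a standard Brownian motion $\mathsf B$ and an independent $\alpha/2$-stable subordinator $A$.
\item \emph{Mecke's formula} \citep{last}. For a Poisson process $N$ of intensity $\lambda$, the expected sum of $F(x_1,\dots,x_k,N)$ over distinct points of $N$ equals $\int\E F(x,N+\sum_i\delta_{x_i})\,d\lambda^{\otimes k}(x)$.
\item \emph{Kac's formula} \citep{fitz}. If a Markov process $Y$ started at $0$ has Green operator $\G$ and $V\ge0$, then $\E\exp\int_0^\infty V(Y_t)\,dt=\sum_{i\ge0}(\G V)^i1(0)$.
\end{itemize}

\subsection{Two technical lemmas}

The first lemma is a simple form of the heat kernel comparison of \citet{bogdan}.

\begin{lemma}\label{lem:ratio}
Let $Z_t=X_t+\int_0^t\beta_s\,ds$, where $\beta$ is progressively measurable and $|\beta|\le\Delta$. Then $Z_t$ has a density $q_t$ with $|\log(q_t/p_t)|\le C_0\Delta t^\gamma$, where $C_0=C_0(d,\alpha)$.
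\end{lemma}

\begin{proof}
Let $f\ge0$ be smooth with compact support, and let $\varphi(s):=\E(p_{t-s}*f)(Z_s)$. It\^o's formula gives $\varphi'(s)=\E\ip{\beta_s}{\nabla p_{t-s}*f(Z_s)}$. Thus $|\varphi'(s)|\le C\Delta(t-s)^{-1/\alpha}\varphi(s)$, and we integrate over $[0,t]$.
\end{proof}

For $b=0$, the second lemma follows from the results of \citet{taylor}. Our proof adapts the classical asymptotics of stable sausages \citep{getoor}.

\begin{lemma}\label{lem:occ}
Let $d\ge2$ and let $b,b'$ be drifts. There is one measurable map that sends $\wcal$ to $\mu$ almost surely under both drifts.
\end{lemma}

\begin{proof}
Let $v(a)$ be the expected volume of the $1$-neighborhood of $X[0,a]$. It is finite, as one sees by counting successive exits from unit balls, and it is subadditive. So $v(a)/a$ has a limit $v_*$. By Cauchy--Schwarz, the volume is at least $ca^2/\iint_{[0,a]^2}\one\{|X_t-X_s|\le2\}\,ds\,dt$. The denominator has mean at most $Ca$ because $d>\alpha$. Hence $v_*>0$.

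We show that $\varepsilon^{\alpha-d}$ times the Lebesgue measure on the $\varepsilon$-neighborhood of $\wcal$ converges weakly to $v_*\mu$, in probability. A subsequence that converges almost surely under both drifts then defines the map.

Fix $a$ and cut $[0,T]$ at the times $t_i=ia\varepsilon^\alpha$. Let $F_i$ be the $\varepsilon$-neighborhood of $W[t_i,t_{i+1}]$. On this interval the drift moves the path by $O(\varepsilon^\alpha)=o(\varepsilon)$. So $F_i-W_{t_i}$ lies between the $(1\pm o(1))\varepsilon$-neighborhoods of $X[t_i,t_{i+1}]-X_{t_i}$, and these pieces are i.i.d.\ and independent of the past. The law of large numbers for uniformly integrable martingale differences gives, in probability,
\[
\varepsilon^{\alpha-d}\sum_i\mathrm{Leb}|_{F_i}\to\frac{v(a)}a\mu,\qquad
\varepsilon^{\alpha-d}\sum_i|F_i\cap F_{i+1}|\to T\,\frac{2v(a)-v(2a)}a.
\]
For $j\ge i+2$, Lemma~\ref{lem:ratio} bounds the conditional density of $W_{t_j}$ given the past at $t_{i+1}$. This gives $\E|F_i\cap F_j|=O\big((a\varepsilon^d)^2(t_j-t_{i+1})^{-d/\alpha}\big)$ for $a\ge1$. After multiplication by $\varepsilon^{\alpha-d}$, these overlaps add up to $O(a^{1-d/\alpha})$. Letting $a\to\infty$ proves the claim.
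\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Omitted proofs of Section~\ref{sec:ac}}

\subsubsection{Proof of Proposition~\ref{prop:fisher}}

In this proof, all constants are uniform over $d\le3$ and $\alpha\in[7/4,2)$. By continuity in $\alpha\in[7/4,2]$, we have $\E|X_1|\le C$, $p_t\le Ct^{-12/7}$ for $t\le1$, and $p_t(x)\ge c$ for $t\in[1/6,1]$ and $|x|\le2$. Thus $g:=\int_0^1p_t\,dt$ satisfies
\[
\|g\|_{L^2(\R^d)}\le C\int_0^1t^{-6/7}dt\le C.
\]

Let $\bar a=\bar a(m):=\sup_{m'\le m}a(m')$, which is finite. Rescaling an interval $I$ to unit length turns $H_I$ into $|I|^\gamma$ times the score with parameter $m|I|$. Hence
\begin{equation}\label{eq:scaling}
\|U_I\|_2=|I|^\gamma a(m|I|)\le|I|^\gamma\bar a\qquad\text{for }|I|\le1.
\end{equation}
Suppose, for a contradiction, that $\bar a\to\infty$. The symbol $o(\cdot)$ refers to $m\to\infty$, with all other parameters fixed.

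\medskip\noindent\emph{Step 1: weak convergence.}
Let $\phi$ be a bounded $1$-Lipschitz function of $\tr_I$. Inserting a jump $y$ moves the trace by at most $3|y|$. Since $\int h_m\,d\nu=0$, Mecke's formula gives
\[
|\E[\phi\,U_I]|=|\E[\phi\,H_I]|\le3\int|h_m(y)||y|\,\nu(dy)=3d.
\]
Bounded Lipschitz functions are dense in $L^2(\gcal_I)$, so $U_I/\bar a\to0$ weakly in $L^2$. If $I$ and $J$ do not overlap, then $\ip{U_I}{U_J}/\bar a^2$ is bounded in $L^2$ by independence. It tends to $0$ against products of functions of the two traces. Therefore
\begin{equation}\label{eq:weak}
\E\big[\Psi\ip{U_I}{U_J}\big]=o(\bar a^2)\qquad\text{for every fixed }\Psi\in L^2.
\end{equation}

\medskip\noindent\emph{Step 2: large displacements carry little of the score.}
Let $\kappa(m):=\E[|X_1|^{1/2}|U_{[0,1]}|^2]$, which is bounded for bounded $m$. Let $I,J$ be the two halves of $[0,1]$. We have $U_{[0,1]}=\Pi_{[0,1]}(U_I+U_J)$, and $X_1$ is $\gcal_{[0,1]}$-measurable. We use Jensen's inequality, then \eqref{eq:weak}, subadditivity of the square root and scaling:
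\[
\kappa(m)\le\E\big[|X_1|^{1/2}|U_I+U_J|^2\big]\le2^{1-2\gamma-\frac1{2\alpha}}\kappa(m/2)+(C+o(1))\bar a^2 .
\]
The exponent equals $\frac3{2\alpha}-1\le-\frac17$. Iterating gives
\begin{equation}\label{eq:tight}
\kappa(m)\le C\bar a(m)^2\qquad\text{for all large }m.
\end{equation}

\medskip\noindent\emph{Step 3: the score of a loop is invisible.}
For $\delta\le1$, let $k_\delta$ be the uniform probability density on the ball of radius $\delta$, and set
\[
Z_\delta:=\int_0^{1/3}\!\!\int_{2/3}^1k_\delta(X_t-X_s)\,H_{[s,t]}\,dt\,ds .
\]
Fix $s,t$ in these ranges. Define a path $X'$ by $X'_u=X_u$ for $u\le s$, by $X'_u=X_s+X_{(s+t-u)-}-X_t$ for $s<u<t$, and by $X'_u=X_u-2(X_t-X_s)$ for $u\ge t$. It has the law of $X$. Passing from $X$ to $X'$ preserves $k_\delta(X_t-X_s)$ and changes the sign of $H_{[s,t]}$. When $|X_t-X_s|\le\delta$, it moves $\tr_{[0,1]}$ by at most $6\delta$.

Moreover, $\E[k_\delta(X_t-X_s)|H_{[s,t]}|]$ is bounded uniformly in $\delta$. Indeed, the score of each half of $[s,t]$ is independent of the increment over the other half, which has a bounded density. So, for fixed $m$ and every bounded Lipschitz $\R^d$-valued function $\phi$ of $\tr_{[0,1]}$,
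\begin{equation}\label{eq:loop}
\lim_{\delta\to0}\E\ip{\phi}{Z_\delta}=0.
\end{equation}

Now cut $[0,1]$ into equal blocks $J_1,\dots,J_K$, where $K\ge6$ is a multiple of $3$, and write $U_j:=U_{J_j}$. Let $s^+$ be the right end of the block of $s$, and $t^-$ the left end of the block of $t$. With integrals over the same range as in $Z_\delta$, and jointly measurable versions of the $U_I$, set
\[
w_j:=\iint k_\delta(X_t-X_s)\one\{J_j\subset[s,t]\},\qquad
E_\delta:=\iint k_\delta(X_t-X_s)\big(U_{[s,s^+]}+U_{[t^-,t]}\big).
\]
For fixed $s,t$, the variable $\phi\,k_\delta(X_t-X_s)$ is a function of the traces of the partition refined at $s$ and $t$. We may therefore replace each $H_I$ by $U_I$, and get $\E\ip\phi{Z_\delta}=\E\ip\phi{\sum_jw_jU_j+E_\delta}$. Similarly, $\E\ip\phi{H_{[0,1]}}=\E\ip\phi{\sum_jU_j}$. By \eqref{eq:loop} and density, for every $\theta\in(0,1]$,
\begin{equation}\label{eq:master}
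a(m)\le\liminf_{\delta\to0}\Big(\Big\|\sum_j(1-\theta w_j)U_j\Big\|_2+\|E_\delta\|_2\Big).
\end{equation}

\medskip\noindent\emph{Step 4: the main term of \eqref{eq:master}.}
Condition on the increments over the smallest interval that contains $J_j$ and $[1/3,2/3]$. Then $w_j$ has the form $\iint k_\delta(z+Y'_t-Y_s)\,ds\,dt$, where $Y,Y'$ are independent copies of $X$ run for a time at most $1$. The $q$-th moment density of each occupation measure is at most $\sum_\omega\prod_{i=1}^qg(x_{\omega(i)}-x_{\omega(i-1)})$, where $\omega$ runs over permutations and $x_{\omega(0)}=0$. This function has $L^2$ norm at most $q!\|g\|_2^q$. By Young's inequality,
\[
\E[w_j^q\,|\,\gcal_{J_j}]\le(q!)^2\|g\|_2^{2q}\le C_q .
\]
In particular, the products $(1-\theta w_j)(1-\theta w_l)$ are bounded in $L^2$. They do not depend on $m$, and they converge weakly along some sequence $\delta\to0$. Along this sequence, the limits of the cross terms in the square of the main term are $o(\bar a^2)$, by \eqref{eq:weak}.

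Every diagonal term is at most $(1+C_2\theta^2)K^{-2\gamma}\bar a^2$. For the $K/3$ blocks inside $[1/3,2/3]$ we can do better. If $\Delta_j$ is the displacement over $J_j$, then
\[
\E[w_j\,|\,\gcal_{J_j}]=\iint(k_\delta*p_{t-s-1/K})(\Delta_j)\,dt\,ds\ge c_1\big(1-|\Delta_j|^{1/2}\big),
\]
where we may assume $c_1\le1\le C_2$. By scaling and \eqref{eq:tight}, $\E[|\Delta_j|^{1/2}|U_j|^2]\le CK^{-2\gamma-1/4}\bar a^2$ for large $m$. So each of these diagonal terms is at most $(1-2c_1\theta+C_2\theta^2+CK^{-1/4})K^{-2\gamma}\bar a^2$. Take $\theta=c_1/(3C_2)$. Along our sequence,
\begin{equation}\label{eq:main}
\limsup_{\delta\to0}\Big\|\sum_j(1-\theta w_j)U_j\Big\|_2^2\le K^{1-2\gamma}\Big(1-\frac{c_1\theta}3+CK^{-1/4}+o(1)\Big)\bar a^2 .
\end{equation}

\medskip\noindent\emph{Step 5: the boundary term of \eqref{eq:master}.}
Let $\lambda(x):=\int_{2/3}^1k_\delta(X_t-x)\,dt$ and $g_\delta:=g*k_\delta*k_\delta$. For $t\ge2/3$, the increment $X_t-X_{1/3}$ has a bounded density. Hence, given the path on $[0,1/3]$, the mean of $\lambda(x)\lambda(x')$ is at most $Cg_\delta(x-x')$. We also have $\|g_\delta(X_u)\|_2\le\|p_u\|_\infty^{1/2}\|g\|_2\le Cu^{-6/7}$.

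Let $s<s'$ lie in one block $J\subset[0,1/3]$. Then $U_{[s',s^+]}$ is independent of $X_{s'}-X_s$, so Cauchy--Schwarz and \eqref{eq:scaling} give
\[
\E\Big|\int_J\lambda(X_s)U_{[s,s^+]}\,ds\Big|^2\le CK^{-2\gamma}\bar a^2\iint_{J^2}|s-s'|^{-6/7}ds\,ds'\le CK^{-2\gamma-8/7}\bar a^2 .
\]
The terms $U_{[t^-,t]}$ are treated in the same way, with time read backwards. Summing the norms over the blocks yields $\|E_\delta\|_2\le CK^{1/2-\gamma}K^{-1/14}\bar a$.

\medskip\noindent\emph{Step 6: contraction.}
Insert this bound and \eqref{eq:main} in \eqref{eq:master}. There are absolute constants $K$ and $c_2>0$ such that $a(m)\le K^{1/2-\gamma}(1-c_2)\bar a(m)$ for all large $m$. As $\alpha\to2$ we have $\gamma\to1/2$, so the factor is less than $1$ when $\alpha$ exceeds some $\alpha_0<2$. This contradicts $\bar a\to\infty$.\qed

\subsubsection{Proof of Theorem~\ref{thm:ac}}

First let $T=1$, and let $b$ be bounded by $\varepsilon$ and $\varepsilon$-Lipschitz, with $\varepsilon\le1$ small. Take $m$ large enough that $|h_m|\le1/2$. For $I=[s,t]$ and $x\in\R^d$, set
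\[
\Lambda_I(x):=\prod_{s<u\le t}\big(1+\ip{b(x+X_{u-}-X_s)}{h_m(\Delta X_u)}\big).
\]
Since $\int h_m\,d\nu=0$, this is a positive martingale in $t$ with mean $1$.

\medskip\noindent\emph{Step 1: the tilted process approximates $W$.}
Under the measure $\Lambda_{[0,1]}(0)\cdot\prob$, the jumps of $X$ have compensator $(1+\ip{b(X_{u-})}{h_m(y)})\,\nu(dy)\,du$ \citep[Chapter III]{jacod}. So the jumps outside the shell $\{r<|y|\le2r\}$ keep their law. The jumps inside it add up to $\int_0^tb(X_u)\,du$ plus a martingale of variance $O(r^{2-\alpha})$. Replace them by independent untilted jumps, whose sum also has variance $O(r^{2-\alpha})$. This produces a stable process $\tilde X$ for which
\[
\sup_{t\le1}\Big|X_t-\tilde X_t-\int_0^tb(X_u)\,du\Big|\to0\quad\text{in probability as }m\to\infty.
\]
By Gronwall's lemma, $\E[\phi(\tr X)\Lambda_{[0,1]}(0)]\to\E\phi(\tr W)$ for every bounded Lipschitz $\phi$.

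\medskip\noindent\emph{Step 2: the density of the trace is bounded in $L^2$.}
Let $D_I(x):=\Pi_I\Lambda_I(x)-1$ and $Q_I(x):=D_I(x)-\ip{b(x)}{U_I}$. Both are centered. Let $f(\tau):=\tau^{-1/2}\sup_x\|Q_I(x)\|_2$, where $|I|=\tau$.

The variable $\Lambda_{[0,\tau]}(x)-1-\ip{b(x)}{H_{[0,\tau]}}$ is the compensated Poisson integral of
\[
\ip{\Lambda_{[0,u)}(x)\,b(x+X_{u-})-b(x)}{h_m(y)}.
\]
For fixed $m$ its second moment is $O(\tau^2)$, uniformly in $x$. Hence $f(\tau)\to0$ as $\tau\to0$.

Let $I$ consist of two consecutive intervals $I_1,I_2$ of length $\tau\le1/2$. Let $x'$ be $x$ plus the displacement over $I_1$. Given both traces, $\Lambda_I(x)$ has mean $(1+D_{I_1}(x))(1+D_{I_2}(x'))$. Therefore
\[
Q_I(x)=\Pi_I\Big[Q_{I_1}(x)+Q_{I_2}(x')+\ip{b(x')-b(x)}{U_{I_2}}+D_{I_1}(x)D_{I_2}(x')\Big].
\]
The first two terms in the bracket are orthogonal. By Proposition~\ref{prop:fisher} and \eqref{eq:scaling}, $\|U_{I_2}\|_2\le C\tau^\gamma$. Also $\E|b(x')-b(x)|^2\le\varepsilon^2\,\E\min(4,|X_\tau|^2)\le C\varepsilon^2\tau$. The last term has norm at most $(C\varepsilon\tau^\gamma+\sqrt\tau f(\tau))^2$. Thus
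\[
f(2\tau)\le f(\tau)+2\sqrt\tau\,f(\tau)^2+C\varepsilon\big(\tau^\gamma+\tau^{2\gamma-1/2}\big).
\]
Since $\gamma>1/4$, these powers of $\tau$ are summable over dyadic $\tau\le1$. Start from an arbitrarily small dyadic $\tau$ and iterate, using $f^2\le f$ as long as $f\le1$. For $\varepsilon$ below some $\varepsilon_0(d,\alpha)$, this gives $f(1)\le C\varepsilon$ and $\|\Pi_{[0,1]}\Lambda_{[0,1]}(0)\|_2\le2$, uniformly in $m$. By Step 1, $|\E\phi(\tr W)|\le2\|\phi(\tr X)\|_2$. So the law of $\tr W$ has a density of $L^2$ norm at most $2$ with respect to that of $\tr X$.

\medskip\noindent\emph{Step 3: general $T$, $L$ and $M$.}
Cut $[0,T]$ into $N$ blocks of length $\tau=T/N$. Rescaling a block to unit length gives a drift that is bounded by $L\tau^\gamma$ and $M\tau$-Lipschitz. Both numbers are at most $\varepsilon_0$ for some $N\le C(1+TL^{1/\gamma}+TM)$. By the Markov property, the $N$ traces have a joint density with second moment at most $4^N$. They determine $(\wcal,\mu,W_T)$, and Jensen's inequality concludes the proof.\qed

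\subsection{Omitted proofs of Section~\ref{sec:sing}}

For Theorem~\ref{thm:sing}, we choose orthonormal vectors $e,e'$ whose span contains $b(0)$ and $b'(0)$, with $\ip{b'(0)}e=0\ne\ip{b(0)}e$. The remaining $D:=d-2$ coordinates are used to guess the direction of time. The coordinate $\xi_t:=\ip{X_t}e$ is used to detect the drift.

Let $y(x)$ be a constant multiple of the projection of $x$ on those $D$ coordinates, and let $Y_t:=y(X_t)$. The Green function $\G(y)$ of $Y$ is proportional to $|y|^{-s}$, where $s:=D-\alpha$. We choose the multiple so that $\int_{|y|\le r}\G=r^\alpha$.

\subsubsection{Passing an orientation through the scales}

Fix $K\ge10^4$ and let $P_k:=\prod_{j=1}^kK^{j\alpha}$. We call $(y_0,\dots,y_k)\in(\R^D)^{k+1}$ a \emph{chain} if its increments $z_j:=y_j-y_{j-1}$ satisfy
\[
K^j\le|z_j|\le2K^j,\qquad|y_j-y_l|^2\ge\Big(1+\frac1{32K^2}\Big)|z_j|^2\quad\text{for all }l\le j-2 .
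\]
The points $y_0,\dots,y_j$ of a chain have diameter at most $4K^j$.

\begin{lemma}\label{lem:volume}
If $D\ge(256K)^2$, then $\int_{\mathrm{chains}}\prod_j\G(z_j)\,dz\ge2^{-k}P_k$.
\end{lemma}

\begin{proof}
The $j$-th annulus has $\G$-mass at least $K^{j\alpha}$. Fix $z_1,\dots,z_{j-1}$ and $|z_j|$, and draw the direction of $z_j$ uniformly. The mean of $\sum_{i<j}|\ip{z_j}{z_i}|$ is at most $8K^{2j-1}D^{-1/2}\le K^{2j-2}/32$. So with probability at least $1/2$ this sum is at most $K^{2j-2}/16$. For $l\le j-2$ we have $|y_{j-1}-y_l|\ge K^{j-1}/2$. On that event, it follows that $|y_j-y_l|^2\ge|z_j|^2+K^{2j-2}/8$, which is enough.
\end{proof}

Fix a chain. An \emph{ordering} $\omega=(\omega_0,\dots,\omega_m)$ of the labels $\{0,\dots,m\}$ is an order in which the path could visit $y_0,\dots,y_m$. Define
\[
\sw(\omega):=\prod_{i=1}^m\frac{\G(y_{\omega_i}-y_{\omega_{i-1}})}{\G(z_i)},\qquad
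\sg(\omega):=\pm\sum\frac{|y_{\omega_i}-y_{\omega_{i-1}}|^\alpha}{|z_1|^\alpha}.
\]
The sum runs over the steps of $\omega$ between the labels $0$ and $1$, and the sign is $+$ when $1$ precedes $0$. Up to normalization, $\sw$ is the likelihood of $\omega$, and $\sg$ is the expected signed time from $y_1$ to $y_0$. Reversing $\omega$ preserves $\sw$ and changes the sign of $\sg$.

The next lemma says that the orientations at the two ends of a chain remain correlated. Let $\mathsf s(\omega)=1$ if $k$ precedes $k-1$, and $\mathsf s(\omega)=-1$ otherwise.

\begin{lemma}\label{lem:orient}
If $D$ is large enough in terms of $K$, then every chain with $k\ge2$ satisfies $\sum_\omega\sw(\omega)\sg(\omega)\mathsf s(\omega)\ge2^{-k}$, where the sum is over the orderings of $\{0,\dots,k\}$.
\end{lemma}

\begin{proof}
\emph{Boundary weights.} For $l<a$ let $v_a(l):=\G(y_a-y_l)/\G(z_a)$, so that $v_a(a-1)=1$. For $l\le a-2$, the definition of a chain gives $v_a(l)\le\eta:=(1+1/(32K^2))^{-s/2}$. The mean value theorem then gives $|v_a(l)-v_a(0)|\le4s\eta K^{l-a}$. We take $D$ so large that $\eta\le1/K$, $4s\eta\le1$ and $x:=K^3(2/K)^s\le K^{-2}/2$. Let
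\[
\ucal_m:=\big\{u:\{0,\dots,m\}\to[0,1]\ :\ |u(l)-u(0)|\le K^{l-m}\text{ for all }l\big\}.
\]
This class contains the constant $1$, the restrictions of $v_a$ for $a>m$, and the restrictions of the elements of $\ucal_{m'}$ for $m'>m$. For $m\ge1$, with sums over the orderings of $\{0,\dots,m\}$, define
\[
F_m(u,u'):=\sum_\omega u(\omega_0)\,\sw\sg(\omega)\,u'(\omega_m),\qquad
N_m:=\sup_{u,u'\in\ucal_m}|F_m(u,u')|,\qquad
Z_m:=\sum_{\omega_0=m}\sw\sg(\omega).
\]
Set $N_0=Z_0=1$. We have $Z_1=1$ and $Z_{m+1}=F_m(v_{m+1},1)$.

\medskip\noindent\emph{Runs and cuts.} Let $c_j$ be the number of maximal runs of labels $\le j$ in $\omega$, and call $j$ a \emph{cut} if $c_j=1$. The label $a$ has $1+c_{a-1}-c_a$ neighbors with a smaller label. Write each factor $\G(y_a-y_l)$ of $\sw$ as $\G(z_a)v_a(l)$. For a cut $j$, the factors $\G(z_a)$ with $a>j$ combine into
\begin{equation}\label{eq:runs}
\prod_{a>j}\G(z_a)^{c_{a-1}-c_a}=\prod_{j<i<m}\Big(\frac{\G(z_{i+1})}{\G(z_i)}\Big)^{c_i-1}\le\prod_{j<i<m}(2/K)^{s(c_i-1)}.
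\end{equation}
Let $j_*$ be the smallest positive cut. If $j_*=1$ then $|\sg|=1$. Otherwise $|\sg|\le16j_*K^{2(j_*-1)}\le K^{3(j_*-1)}$. In both cases $|\sg|\le\prod_iK^{3(c_i-1)}$.

An \emph{outer pattern} at a cut $j$ is an ordering in which the run $\{0,\dots,j\}$ is collapsed to one symbol. Build such a pattern by inserting the labels in increasing order. With $c$ runs present, the next label opens a run ($c+1$ ways), extends one ($2c$ ways) or joins two ($c-1$ ways). This makes $4c$ choices, and $4c\,2^{1-c}\le4$. Hence the sum of $\prod_i2^{1-c_i}$ over the outer patterns is at most $4^{m-j}$.

\medskip\noindent\emph{A bound for restricted sums.} Let $1\le l\le m$ and $u,u'\in\ucal_m$. Let $|\chi|\le1$ be a function of $\omega$ that is unchanged when the labels $0,\dots,j$ are permuted, for any cut $j<l$. We claim that
\begin{equation}\label{eq:restricted}
\Big|\sum_\omega\chi(\omega)\,u(\omega_0)\,\sw\sg(\omega)\,u'(\omega_m)\Big|\le\sum_{j=0}^{l-1}4^{m-j}K^{-2(l-1-j)}N_j .
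\end{equation}
Group the orderings by their largest cut $j<l$ and by their outer pattern at $j$. If $j\ge1$, a group contains all orderings of the inner run, and $\sg$ depends on the inner run only. The two ends of this run carry weights among $u$, $u'$ and the $v_a$ with $a>j$, all of which restrict to $\ucal_j$. By \eqref{eq:runs}, the group contributes at most $N_j\prod_{i>j}x^{c_i-1}$ in absolute value. For $j=0$ the same bound follows from \eqref{eq:runs} and the bound on $|\sg|$. Finally, the $l-1-j$ levels between $j$ and $l$ are not cuts, so $\prod_ix^{c_i-1}\le(2x)^{l-1-j}\prod_i2^{1-c_i}$. This proves \eqref{eq:restricted}.

\medskip\noindent\emph{The recursion.} Let $\epsilon_m:=\sum_{j\le m-2}4^{m-j}K^{j+1-m}N_j$. If the label $m$ is not at an end of $\omega$, then $m-1$ is not a cut. By \eqref{eq:restricted} with $l=m$, where the term $j=m-1$ is now absent, these orderings contribute at most $\epsilon_m$ to $F_m(u,u')$.

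For the orderings that start with $m$, apply \eqref{eq:restricted} to $\chi=\one\{\omega_0=m,\ \omega_m=l\}$. This gives
\[
\Big|\sum_{\omega_0=m}\sw\sg(\omega)\,u'(\omega_m)-u'(0)Z_m\Big|\le\sum_{l=1}^{m-1}K^{l-m}\sum_{j<l}4^{m-j}K^{-2(l-1-j)}N_j\le2\epsilon_m .
\]
The orderings that end with $m$ are handled by reversal. Altogether,
\[
\big|F_m(u,u')-\big(u(m)u'(0)-u(0)u'(m)\big)Z_m\big|\le5\epsilon_m .
\]
Hence $N_m\le|Z_m|+5\epsilon_m$, and $Z_{m+1}\ge(1-1/K)Z_m-5\epsilon_m$ when $Z_m\ge0$.

Suppose that $N_j\le2Z_j$ and $Z_{j+1}\ge Z_j/2$ for all $j<m$, as holds for $m=1$. Then
\[
\epsilon_m\le2Z_m\sum_{i\ge2}8^iK^{1-i}\le\frac{256}KZ_m ,
\]
so both inequalities also hold for $j=m$. By induction, $Z_k\ge2^{-k}$ and $\epsilon_k\le Z_k$.

In the sum of the lemma, the orderings with $k$ at an end contribute $2Z_k$. The others contribute at most $\epsilon_k$ in absolute value, because $\mathsf s$ is unchanged by permutations inside a cut $j\le k-2$. The sum is therefore at least $Z_k$.
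\end{proof}

\subsubsection{Counting chains}

Extend $X$ and $A$ to two-sided processes, and let $\tcal$ be an independent Poisson process of rate $1$ on $\R$. Let $n_j(t)$ be the number of $t'\in\tcal\setminus\{t\}$ with $|Y_{t'}-Y_t|\le4K^j$, and let $\Theta(t):=P_{k-2}^{-1}\prod_{j=1}^{k-2}n_j(t)$.

\begin{lemma}\label{lem:theta}
For $D\ge4$ and every integer $m\ge1$, we have $\E\,\Theta(0)^m\le(16(768m)^m)^k$.
\end{lemma}

\begin{proof}
Let $c_0=1/768$, let $B_j$ be the closed ball of radius $4K^j$, and let $V:=c_0\sum_{j\le k}K^{-j\alpha}\one_{B_j}$. Let $i(y)$ be the smallest $j\le k$ with $y\in B_j$, or $k+1$ if there is none. Set $h(y):=2^{-i(y)}$.

Since $\G$ is radially decreasing, $\int_{B_j}\G(y-z)\,dz\le16K^{j\alpha}$ for all $y$. For $j\le i(y)-2$ and $z\in B_j$, we have $|y-z|\ge(K^{i(y)-1-j}-1)|z|$, so this bound improves by a factor $4^{-(i(y)-1-j)}$. Therefore
\[
\G(2Vh)(y)\le64c_0\sum_j2^{-j}\,4^{-(i(y)-1-j)_+}\le384c_0\,h(y)=h(y)/2 .
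\]
As $1\le2^{k+1}h$, Kac's formula gives $\E\exp\int_0^\infty2V(Y_t)\,dt\le2^{k+1}$. Since $e^V-1\le2V$, it follows that $\E\exp\sum_{t\in\tcal}V(Y_t)\le4^{k+1}$. The exponent is $c_0\sum_jn_j(0)K^{-j\alpha}$, and we conclude with the inequality $x^m\le(m/c_0)^me^{c_0x}$.
\end{proof}

\subsubsection{A test for constant drifts}

Let $\iota\in(0,1/100)$ and $m:=\lceil50/\iota\rceil$. Take $K\ge\max\{10^4,\,4^{1/\iota},\,16(768m)^m\}$, and then $d$ large in terms of $K$ and $\iota$. From now on $R:=K^k\to\infty$, and constants may depend on $K$ and $d$. Set
\[
T_0:=R^{\alpha+\iota},\qquad T_1:=R^{\alpha+10\iota},\qquad T_2:=R^{\alpha+23\iota}.
\]

\begin{lemma}\label{lem:test}
There is a test, depending on $R$, which takes a finite subset of $\R^d$ as input, ignores the points with $|y(x)|>R^{1+11\iota}$, and has the following property. Let the input be $\{X_t+vt:t\in\tcal\cap[0,T_2]\}$, with $v=v_R\in\mathrm{span}(e,e')$. The test accepts with probability tending to $0$ if $\ip ve=0$, and with probability tending to $1$ if $|\ip ve|\ge R^{-\alpha/2+11\iota}$.
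\end{lemma}

\begin{proof}
For $p,q\in\tcal$ and a function $f$ of time, let
\[
V_{pq}(f):=\frac1{P_{k-2}}\sum\big(f(t_0)-f(t_1)\big).
\]
The sum runs over all $t_0,\dots,t_k\in\tcal$ such that $t_k=p$, $t_{k-1}=q$ and $(Y_{t_0},\dots,Y_{t_k})$ is a chain. The terms with a given $t_0$ have total weight at most $\Theta(t_0)$.

\medskip\noindent\emph{First moment.}
Let $\Sigma:=\sum_{p\in\tcal\cap[0,1]}\sum_q|V_{pq}(\id)|$. It dominates $\sum_{p,q}\mathrm{sign}(q-p)V_{pq}(\id)$, whose mean we compute by Mecke's formula. Split the integral according to the order of $t_0,\dots,t_k$, and integrate over the gaps between consecutive times. A gap with spatial increment $y$ gives a factor $\G(y)$. By scaling, it gives $c|y|^\alpha\G(y)$ when weighted by its length. Lemmas~\ref{lem:volume} and~\ref{lem:orient} then yield
\begin{equation}\label{eq:first}
\E\Sigma\ge\frac c{P_{k-2}}\int_{\mathrm{chains}}|z_1|^\alpha\Big(\sum_\omega\sw\sg\mathsf s(\omega)\Big)\prod_j\G(z_j)\,dz\ge c\,4^{-k}R^{2\alpha}\ge cR^{2\alpha-\iota}.
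\end{equation}

\medskip\noindent\emph{A crude second moment.}
Let $u\ge R^3$. Outside an event of probability $Cu^{-20}$, the following three statements hold.
\begin{itemize}
\item All chains counted in $\Sigma$ have their times in $[-u,u]$. Indeed, the mean number of pairs $p\in\tcal\cap[0,1]$ and $t\in\tcal\setminus[-u,u]$ with $|Y_t-Y_p|\le4R$ is at most $CR^Du^{1-D/\alpha}$.
\item The interval $[-u,u]$ contains at most $4u$ points of $\tcal$.
\item At these points $\Theta\le u$. Indeed, $\E\,\Theta(0)^m\le R$ by Lemma~\ref{lem:theta}.
\end{itemize}
In that case $\Sigma\le128u^5$. Hence $\E\Sigma^2\le CR^{30}$.

\medskip\noindent\emph{A good event.}
Let $\mathcal E$ be the event that each interval $[i,i+1]$ with $i\in\mathbb Z$ and $|i|\le R^3$ contains at most $R^\iota$ points of $\tcal$, and that all $t\in\tcal\cap[-R^3,R^3]$ and $t'\in\tcal$ satisfy:
\begin{itemize}
\item $\Theta(t)\le R^\iota$;
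\item if $|Y_t-Y_{t'}|\le4R$, then $|t-t'|\le T_0$;
\item if $|Y_t-Y_{t'}|\le2K$, then $|t-t'|\le R^\iota$ and $|A_t-A_{t'}|\le R^\iota$.
\end{itemize}
The first item fails with probability $O(R^{4-m\iota})$. For the other two, we use $\prob(|Y_u|\le x)\le Cx^Du^{-D/\alpha}$ and $\prob(|Y_u|\le x\,|\,A)\le Cx^DA_u^{-D/2}$. They show that the mean number of violating pairs is $O(R^{6-\iota D/2})$. So $\prob(\mathcal E^c)=O(R^{-40})$ for $d$ large, and $\E[\Sigma\one_{\mathcal E^c}]\to0$ by Cauchy--Schwarz.

\medskip\noindent\emph{The signal.}
On $\mathcal E$, at most $3R^{\alpha+2\iota}$ points of $\tcal$ share a chain with a given $p\in[0,T_2]$. So $\Sigma$ has at most $3R^{\alpha+3\iota}$ nonzero terms, each at most $3R^{\alpha+4\iota}$.

Let $\mathcal F$ be the event that $|V_{pq}(\id)|>R^{\alpha-5\iota}$ for some $p\in[0,1]$ and some $q$, when $V_{pq}$ is computed from the points of $\tcal\cap[-T_0,1+T_0]$ only. On $\mathcal E$ this restriction changes nothing, so
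\[
\Sigma\one_{\mathcal E}\le3R^{2\alpha-2\iota}+9R^{2\alpha+7\iota}\one_{\mathcal F}.
\]
By \eqref{eq:first}, $\prob(\mathcal F)\ge cR^{-8\iota}$. The time-translates of $\mathcal F$ by multiples of $3T_0$ are independent, and at least $R^{9\iota}/4$ of them involve only $[0,T_1]$. With probability tending to $1$, one of these occurs.

\medskip\noindent\emph{The noise.}
Let $\tilde V_{pq}$ be computed from the times $t\in\tcal\cap[0,T_2]$ with $|Y_t|\le R^{1+11\iota}$. With probability tending to $1$, these include all of $\tcal\cap[0,T_1]$. So, with probability tending to $1$,
\begin{equation}\label{eq:signal}
\max_{p,q}|\tilde V_{pq}(\id)|>R^{\alpha-5\iota}.
\end{equation}
We can write $\tilde V_{pq}(f)=\int\psi\,df$ for a step function $\psi$ determined by $(\tcal,Y)$. Given $(\tcal,A,Y)$, the variable $\tilde V_{pq}(\xi)$ is a centered Gaussian of variance $\int\psi^2dA$. On $\mathcal E$ we have $|\psi|\le3R^{3\iota}$ and $\int|\psi|\,dA\le3R^{\alpha+4\iota}$, so this variance is at most $9R^{\alpha+7\iota}$. There are polynomially many pairs. Hence, with probability tending to $1$,
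\begin{equation}\label{eq:noise}
\max_{p,q}|\tilde V_{pq}(\xi)|\le R^{\alpha/2+4\iota}.
\end{equation}

The $e$-coordinate of the input point at time $t$ is $\xi_t+\ip ve\,t$. So $\max_{p,q}|\tilde V_{pq}(\xi)+\ip ve\tilde V_{pq}(\id)|$ can be computed from the unordered input. The test accepts when this number exceeds $R^{\alpha/2+5\iota}$. The lemma follows from \eqref{eq:signal} and \eqref{eq:noise}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sing}}

Because $\alpha<2$, we have $1<\frac{\alpha+2}{2\alpha}<\frac\alpha{2(\alpha-1)}$. So we can fix $\beta$ and $\iota$, depending only on $\alpha$, with
\begin{equation}\label{eq:beta}
\frac{\alpha+2+71\iota}{2\alpha}<\beta<\frac{\alpha/2-11\iota}{\alpha-1}.
\end{equation}
This choice determines $K$ and $d_0(\alpha)$. Let $r:=R^{-\beta}$.

Given $\wcal$, we recover $\mu$ by Lemma~\ref{lem:occ}. We draw a Poisson process of intensity $r^{-\alpha}\mu$, dilate it by $1/r$, and apply the test of Lemma~\ref{lem:test}. The input has the law of $\{\tilde W_t:t\in\tcal\cap[0,Tr^{-\alpha}]\}$, where $\tilde W_t:=W_{r^\alpha t}/r$. This process solves \eqref{eq:sde} with the drift $\tilde b(x)=r^{\alpha-1}b(rx)$. Note that $T_2=o(r^{-\alpha})$.

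Times after $T_2$ can be discarded. Indeed, by Lemma~\ref{lem:ratio}, the mean number of such points that the test does not ignore is
\[
O\Big(\int_{T_2}^\infty R^{(1+11\iota)D}u^{-D/\alpha}du\Big)=O(R^{3-\iota D/2})=o(1).
\]

Next we freeze the drift. With probability tending to $1$, the process $\tilde W$ stays in the ball of radius $R^{1+24\iota}$ up to time $T_2$. We may therefore compose $\tilde b$ with the projection on this ball. It then differs from $v:=\tilde b(0)$ by at most $\Delta=O(R^{1+24\iota-\alpha\beta})$, and $\Delta^2T_2\to0$ by \eqref{eq:beta}.

Apply Lemma~\ref{lem:ratio} to $\tilde W_t-vt$ over a gap of length $u$ between sampling times. The log-ratio of the transition densities of $\tilde W_t$ and $X_t+vt$ is at most $x:=C_0\Delta u^\gamma\le1$ in absolute value. Their divergence is thus at most $x(e^x-1)\le C\Delta^2(1+u)$. By the chain rule, the two samples on $[0,T_2]$ have divergence $O(\Delta^2T_2)$. By Pinsker's inequality, their total variation distance tends to $0$.

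The same argument applies to $b'$, for which $\ip ve=0$. For $b$, \eqref{eq:beta} gives $|\ip ve|=R^{-\beta(\alpha-1)}|\ip{b(0)}e|\ge R^{-\alpha/2+11\iota}$ when $R$ is large. Our randomized tests of $\wcal$ thus accept with probability tending to $1$ under $\rho_b$, and to $0$ under $\rho_{b'}$. Hence $\rho_b\perp\rho_{b'}$.\qed

\subsubsection{Proof of Proposition~\ref{prop:heavy}}

Choose a smooth function $\varphi$, compactly supported in $\R^d\setminus\{0\}$, such that $\kappa(v):=\int\ip v\xi^2|\xi|^{-3\alpha}\varphi(\xi)\,d\xi$ takes different values at $v$ and $v'$. Let $f(x):=\int\cos\ip\xi x\,\varphi(\xi)\,d\xi$ and
\[
Q_r:=\iint_{0<s<t<T}f\Big(\frac{W_t-W_s}r\Big)ds\,dt .
\]
Since $f$ is even, $Q_r$ is a function of $\mu$, and hence of $\wcal$ by Lemma~\ref{lem:occ}. Integrating the characteristic function gives, as $r\to0$,
\[
\E Q_r=Tr^\alpha\int\frac{|\xi|^\alpha\varphi(\xi)\,d\xi}{|\xi|^{2\alpha}+r^{2\alpha-2}\ip v\xi^2}+O(r^{2\alpha})
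=Tr^\alpha\int\frac{\varphi(\xi)}{|\xi|^\alpha}\,d\xi-T\kappa(v)\,r^{3\alpha-2}+o(r^{3\alpha-2}).
\]
For $\alpha<4/3$ we have $r^{3\alpha/2}=o(r^{3\alpha-2})$. By Chebyshev's inequality, it suffices to show that $\mathrm{Var}\,Q_r=O(r^{3\alpha})$.

Measure space in units of $r$ and time in units of $r^\alpha$. Write $Q_r=r^{2\alpha}\sum_\tau Q^\tau$, where $Q^\tau$ collects the pairs with $\tau\le t-s<2\tau$ for $\tau=1,2,4,\dots$. One further term collects the pairs with $t-s<1$, and it has variance $O(r^{-\alpha})$. Fix $p\in(3/2,2)$ with $p\le d/\alpha$, and let $\vartheta(u):=\min(1,u^{-p})$. Then $\sup_x\E|f(x+X_u)|=O(\vartheta(u))$.

Only overlapping intervals $[s,t]$ and $[s',t']$ contribute to $\mathrm{Var}\,Q^\tau$. Their endpoints define three consecutive gaps $u_1,u_2,u_3\le2\tau$. If the intervals cross, integrate over the increments on the two largest gaps. This bounds the mixed moment by $O(\vartheta(\tau)\vartheta(u))$, where $u$ is the second largest gap. If they are nested, the bound is $O(\vartheta(\tau)\vartheta(u_1+u_3))$. The product of the means is $O(\vartheta(\tau)^2)$. Hence
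\[
\mathrm{Var}\,Q^\tau=O\Big(r^{-\alpha}\,\tau\vartheta(\tau)\int_0^{2\tau}u\,\vartheta(u)\,du\Big)=O\big(r^{-\alpha}\tau^{3-2p}\big).
\]
The standard deviations are summable over $\tau$, which proves the claim.\qed

\subsection{Omitted proof of Section~\ref{sec:env}}

We prove Theorem~\ref{thm:envelope}. Let $\tau_j:=T2^{-j}$ and $x_j:=4C_0L\tau_j^\gamma$.

\medskip\noindent\emph{Lists.}
To draw a \emph{list of order $j$} from a law $Q$, take independent $Z_1,Z_2,\ldots\sim Q$ and independent uniform variables $u_1,u_2,\ldots$ on $[0,1]$. Stop at the first $i$ with $u_i\le e^{-2x_j}$. The length of the list is independent of the $Z_i$ and has mean $e^{2x_j}$. Let $f$ be a probability density with respect to $Q$, with values in $[e^{-x_j},e^{x_j}]$. Then the first $Z_i$ with $u_i\le e^{-x_j}f(Z_i)$ has law $fQ$, and it belongs to the list.

\medskip\noindent\emph{Construction.}
Generation $0$ is a list of order $0$ from $p_T$, and each of its points $z$ defines an edge $(0,z)$. For each edge $(x,y)$ of generation $j-1$, draw an independent list of order $j$ from the bridge density $p_{\tau_j}(z-x)p_{\tau_j}(y-z)/p_{\tau_{j-1}}(y-x)$. Each of its points $z$ belongs to generation $j$ and defines the edges $(x,z)$ and $(z,y)$. Let $\kcal$ be the closure of the set of all these points and the origin.

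Let $b$ be a drift bounded by $L$. Consider the law of $W$ at the midpoint of a dyadic interval of length $\tau_{j-1}$, given its values at the two ends. By Lemma~\ref{lem:ratio}, it has a density in $[e^{-x_j},e^{x_j}]$ with respect to the bridge law. The analogous statement holds for $W_T$ and $p_T$. By the Markov property, selecting one point from the relevant list at each dyadic time reproduces the law of $W$ at all dyadic times. Since $\wcal$ is the closure of these values, $\wcal\subseteq\kcal$.

\medskip\noindent\emph{Covering.}
Let $\Gamma:=\prod_je^{2x_j}\le\exp(CLT^\gamma)$, and let $X'$ be an independent copy of $X$. For $F\ge0$ and $j\ge1$, induction on $j$ gives
\[
\E\sum_zF(z-x,y-z)\le\Gamma\,2^{j-1}\,\E F(X_{\tau_j},X'_{\tau_j}),
\]
where $z$ runs over generation $j$ and $(x,y)$ is its parent edge.

Let $k\ge0$ be the smallest integer with $\tau_k\le\delta^\alpha$. As centers, take the origin, all points of generations at most $k$, and each point of generation $k+i$, $i\ge1$, that is farther than $\delta/(2i^2)$ from both ends of its parent edge. The expected number of centers is at most
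\[
1+\Gamma2^k+\Gamma\sum_{i\ge1}2^{k+i}\big(C2^{-i}i^4\big)^2\le C\Gamma\big(1+T\delta^{-\alpha}\big).
\]
Any other point of generation $k+i$ is within $\delta/(2i^2)$ of the origin or of a point of an earlier generation. Since $\sum_i1/(2i^2)<1$, the $\delta$-balls around the centers cover $\kcal$.\qed

\end{document}
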